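# Limits of Stability-Based Code Design for ECOC Kernel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue, Wang and Fu bounded the stability of an ECOC kernel machine by its total number of support vectors, and proposed to design the coding matrix by making this number small. We study how much this number can guarantee once the matrix depends on the data. Let there be $k$ classes and $m$ samples, and let $D$ be the number of support vectors divided by the code distance. Under majority decoding, a fixed code has error $O(D/m)$. For large $k$ and $m$, and $D$ between a constant multiple of $\ln k$ and $k$, the minimax error over the worst kernel is $\Theta((k+D\ln k)/m)$ for designed binary codes and $\Theta(kD/m)$ for designed ternary codes. We also find the exact orders for larger $D$, except for ternary codes with $k<D<k^{1+o(1)}$. In that range, for $m\le\exp(k^{1/3})$, we bound the error from both sides by the Ruzsa–Szemerédi function. In an explicit example, minimizing the stability bound gives zero training error and a vanishing bound, while the test error is at least $1/2-o(1)$.

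**Keywords:** Error correcting output codes (ECOC) · Kernel machines · Support vectors · Minimax lower bound · Induced matchings

## 1 Introduction

A multiclass problem is often solved by training several binary classifiers and combining their outputs. Dietterich and Bakiri [1] described such decompositions by a binary coding matrix. Allwein et al. [2] added a zero symbol, which lets a classifier ignore some classes. Since the matrix decides how hard the binary problems are, it is natural to choose it from the data. Crammer and Singer [3] studied the computational difficulty of this choice, and Pujol et al. [4] gave a heuristic based on class discrimination.

For kernel machines, Passerini et al. [5] bounded the leave-one-out error of a fixed code. Building on their work, Xue, Wang and Fu [6] bounded the pointwise hypothesis stability [7] of a binary code by

$$\delta=2\kappa CN/m. \tag{1}$$

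Here $N$ is the total number of support vectors, $C$ is the regularization constant, and $\kappa$ bounds $K(x,x)$. They proposed $\delta$ as a criterion for designing the matrix. They left open whether, for ternary codes, ignored samples may be treated as non-support vectors.

Other results bound the error directly. Daniely et al. [8] estimated the sample complexity of fixed codes and of learned trees. Bousquet et al. [9] and Hanneke and Kontorovich [10] proved optimal bounds for stable compression schemes. These give error $O(N/m)$ for a fixed code and, by a union bound, $O((N+kl)/m)$ for a designed code with $l$ columns. This estimate does not distinguish binary from ternary codes, and we know of no earlier lower bound on the price of design in terms of $N$.

In this paper we prove sharper upper bounds, valid for all matrices at once, together with lower bounds against every learning rule. The two match up to constants outside one narrow range. They show that ignored samples are free for a fixed ternary code, but can cost a factor of order $k$ for a designed one. In the remaining range, the error is tied to the problem of Ruzsa and Szemerédi [11, 12] on induced matchings.

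Section 2 fixes the setting. Section 3 proves the bounds, Sect. 4 applies them to matrix design, and Sect. 5 concludes.

## 2 ECOC Kernel Machines

### 2.1 Codes and Decoding

A *column* is a map $c:[k]\to\{-1,0,1\}$. Class $y$ and its samples are *active* in $c$ if $c(y)\ne0$. The column *separates* $y$ and $y'$ if $c(y)c(y')=-1$ (cf. [13]).

A ternary *code* $M=(c_1,\dots,c_l)$ is a list of columns in which every pair of classes is separated at least once. It is *binary* if it has no zeros. Its *distance* $\rho\ge1$ is the least number of columns separating a pair.

Let $f_s$ be the classifier of column $s$. *Linear decoding*, used in [6], maximizes $\sum_s c_s(y)f_s(x)$ over $y$. A *majority decoder* is any rule that outputs $y$ whenever, for each $y'\neq y$, more than half of the columns separating $y,y'$ satisfy $c_s(y)f_s(x)>0$. Hamming decoding of binary codes, one-versus-one voting and descent in a tree code are all majority decoders.

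### 2.2 Kernel Machines

Fix a kernel $K$ and a constant $C>0$. Let $S=(z_i)_{i\le m}$, with $z_i=(x_i,y_i)$, be drawn i.i.d. from $P$. The machine $f_{c,S}$ of column $c$ minimizes

$$\tfrac12\|f\|_K^2+C\sum_{i\text{ active}}\bigl(1-c(y_i)f(x_i)\bigr)_+ .$$

A function is the minimizer exactly when it has the form

$$f=\sum_{i\text{ active}}\alpha_i c(y_i)K(x_i,\cdot),\qquad 0\le\alpha_i\le C, \tag{2}$$

with $\alpha_i=0$ if the margin $c(y_i)f(x_i)$ exceeds 1, and $\alpha_i=C$ if it is below 1. Let $T_c=\{i:\alpha_i>0\}$, choosing a smallest such set if $\alpha$ is not unique. Two properties follow from (2).

- **(P1)** Every active sample outside $T_c$ has margin at least 1.
- **(P2)** The machine is unchanged if we delete samples outside $T_c$, or set $c(y)=0$ for classes with no sample in $T_c$.

We write $R$ for the probability of misclassification. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and we make the usual measurability assumptions.

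## 3 Generalization Error of Designed Codes

### 3.1 Cost and Minimax Error

Put $N=\sum_s\max(1,|T_{c_s}|)$, so that ignored samples are not counted. The *cost* of $M$ on $S$ is $N/\rho$. The index $\nu=2$ refers to binary codes and $\nu=3$ to ternary codes.

**Definition 1 (Minimax Error).** Given $K,\nu,D,m$, call $P$ *admissible* if samples of sizes $m$ and $m+1$ each have a code of type $\nu$ and cost at most $D$, with probability at least $1-1/m$. Define

$$\mathcal R_\nu(k,D,m)=\sup_K\ \inf_{\mathcal A}\ \sup_{P\text{ admissible}}\ \mathbb E\,R(\mathcal A(S)),$$

where $\mathcal A$ ranges over all learning rules, possibly randomized.

The rates are expressed by the functions in Table 1. For both of them, $\Phi_\nu(D)$ is nondecreasing and $\Phi_\nu(D)/D$ is nonincreasing.

**Table 1.** Rate functions for designed codes.

| Range | $\Phi_2(D)$ | $\Phi_3(D)$ |
|---|---|---|
| $1\le D\le k$ | $k+D\ln(ek)$ | $kD$ |
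| $k\le D\le k^2$ | $k+D\ln(ek^2/D)$ | $k^2\ln(eD/k)$ |
| $k^2\le D\le k^3$ | $k+D$ | $D\ln(ek^3/D)$ |
| $k^3\le D$ | $k+D$ | $D$ |

A matching in a graph is *induced* if its vertices span no other edge. Let $\operatorname{rs}(k,r)$ be the largest number of edges in a graph on $k$ vertices that is a union of at most $r$ induced matchings. For $D\ge k$ we write $\lambda=\ln(eD/k)$.

### 3.2 Upper Bounds

A *detector* $\Delta$ maps each ordered sample to a subset of $X\times[k]$. A set $T\subseteq[m]$ *certifies* $\Delta$ on $S$ if $\Delta(S_I)=\Delta(S)$ for every subsample $S_I$ with $I\supseteq T$, and $z_i\notin\Delta(S)$ for all $i\notin T$. The next lemma is a form of the stable compression argument of [9, 10].

**Lemma 1.** For each detector there is a random variable $W_\Delta\ge0$ with $\mathbb EW_\Delta\le1$ such that every certifying set $T$ satisfies

$$0.4\,mP(\Delta(S))\le1.1|T|+\ln W_\Delta. \tag{3}$$

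**Proof.** Let $p_I=P(\Delta(S_I))$ and

$$W_\Delta=2^{-m}\sum_{I\subseteq[m]}(1+p_I)^{m-|I|}\,\mathbf 1\{z_i\notin\Delta(S_I)\text{ for all }i\notin I\}.$$

Given $S_I$, the summand has expectation $(1-p_I^2)^{m-|I|}\le1$. Put $p=P(\Delta(S))$. The sets $I\supseteq T$ contribute $2^{-m}(2+p)^{m-|T|}\ge(1+p/2)^m3^{-|T|}$. Take logarithms and use $\ln(1+p/2)\ge0.4p$. ∎

**Theorem 1.** Let $0<\eta<1$, and use any majority decoder.

(a) For a fixed ternary code, with probability at least $1-\eta$,
$$R\le10\,\frac{N/\rho+\ln(1/\eta)}m .$$

(b) With probability at least $1-\eta$, simultaneously for all codes of type $\nu$,
$$R\lesssim\frac{\Phi_\nu(N/\rho)+\ln(1/\eta)}m .$$

In particular, $\mathcal R_\nu(k,D,m)\lesssim\Phi_\nu(D)/m$.

**Proof.** Fix $S$ and $M$, and write $D=N/\rho$. Order the columns uniformly at random, and keep each independently with probability $1/\rho$. The *leader* of a pair of classes is the first kept column separating it, if there is one. Let $\mathcal L$ be the set of leaders, and put

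$$T=\bigcup_{s\in\mathcal L}T_{c_s},\qquad n=1+\sum_{s\in\mathcal L}\max(1,|T_{c_s}|).$$

Then $\mathbb E_{\mathcal L}|T|\le D$ and $\mathbb E_{\mathcal L}n\le2D$, where $\mathbb E_{\mathcal L}$ averages over the ordering and the kept columns.

Suppose that $(x,y)$ is misclassified. For some $y'$, at least half of the columns separating $y,y'$ have $c_s(y)f_s(x)\le0$. This pair has a leader with probability at least $1-1/e$, and the leader is uniform among its separating columns. Let $F$ be the set of $(x,y)$ such that $c_s(y)f_s(x)\le0$ for the leader $s$ of some pair containing $y$. We have shown that

$$0.3R\le\mathbb E_{\mathcal L}P(F). \tag{4}$$

*Fixed codes.* Let $\Delta(S')$ consist of the $(x,y)$ such that $y$ is active and $c_s(y)f_{c_s,S'}(x)\le0$ for some $s\in\mathcal L$. This detector is chosen independently of $S$. It is certified by $T$, and $\Delta(S)\supseteq F$. By (3), (4) and Jensen's inequality,

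$$0.12\,mR\le1.1D+\ln\mathbb E_{\mathcal L}W_\Delta .$$

Markov's inequality gives (a).

For (b), we find such a detector in a small family that depends only on $n$ and $k$. The number of arrays in $\{-1,0,1\}^u$ with at most $v$ nonzero entries is at most $z^{-v}(1+2z)^u$ for $0<z\le1$. Taking $z=v/(u+v)$, its logarithm is at most

$$v\bigl(2+\ln(1+u/v)\bigr). \tag{5}$$

For $s\in\mathcal L$, let $a_s$ be $c_s$ restricted to the classes that meet $T_{c_s}$. The array $(a_s)$ has at most $n$ nonzero entries. By (P2), $f_{a_s,S_I}=f_s$ whenever $I\supseteq T$. In the counts below we pad arrays with zero columns.

*Ternary codes.* Here $|\mathcal L|\le\min(n,k^2)$. Let $b_s$ be $c_s$ restricted to the classes in pairs led by $s$. Let $\Delta(S')$ consist of the $(x,y)$ with $b_s(y)\ne0$ and $b_s(y)f_{a_s,S'}(x)\le0$ for some $s$. Then $T$ certifies $\Delta$, and $\Delta(S)=F$.

The array $(b_s)$ has at most $k\min(n,k)$ nonzero entries. Apply (5) to both arrays, with $u=k\min(n,k^2)$. This leaves $\exp(O(\Phi_3(n)))$ possible detectors.

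*Binary codes.* Each leader strictly refines the partition of classes made by the earlier kept columns. Hence $|\mathcal L|\le\min(n,k)$. Let $r_y-1$ be the length of the longest initial run of class-$y$ samples lying in $T$. Call the $r_y$-th sample of class $y$ in $S'$, if it exists, the *representative* of $y$.

Put $(x,y)$ in $\Delta(S')$ if $y$ has no representative, or if some $f_{a_s,S'}$ has different signs in $\{-1,0,1\}$ at $x$ and at the representative. By (P1), representatives in $S$ have signs $c_s(y)$. Thus $\Delta(S)\supseteq F$, and $T$ together with the at most $k$ representatives certifies $\Delta$.

Since $\sum_y(r_y-1)\le n$, there are at most $2^{n+k}$ vectors $(r_y)$. Applying (5) to $(a_s)$, with $u=k\min(n,k)$, leaves $\exp(O(\Phi_2(n)))$ possible detectors.

In either case, call the family $\mathcal D_n$. By Markov's inequality, with probability at least $1-\eta$,

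$$\sum_{n\ge1}2^{-n}|\mathcal D_n|^{-1}\sum_{\Delta\in\mathcal D_n}W_\Delta\le1/\eta .$$

On this event, (3) gives $mP(F)\lesssim\Phi_\nu(n)+\ln(1/\eta)$ for every code and every choice of leaders. Since $\Phi_\nu(n)\le(1+n/D)\Phi_\nu(D)$, inequality (4) proves (b). For the last claim, select a code of cost at most $D$ whenever one exists, and integrate the tail bound. ∎

**Remark.** A binary code that minimizes $N$ has no redundant column, so it has fewer than $k$ columns. Taking all of them as $\mathcal L$ proves (b) for linear decoding of such a code, with $N$ in place of $N/\rho$.

### 3.3 Lower Bounds

All constructions use the linear kernel. A *configuration* is a finite set of vectors on distinct rays. It consists of $a$ *anchors* with fixed labels and $d$ *free points*, each with two candidate labels. A *labeling* picks one candidate for every free point.

A column $c$ is *pinned* by a linearly independent set $U$ of active anchors if some $w=\sum_{u\in U}\alpha_uc(u)u$, with all $\alpha_u>0$, has

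- margin exactly 1 on $U$;
- margin greater than 1 on the other active anchors;
- positive margin on the active free points.

The *price* of the column is then $|U|$.

**Lemma 2.** Suppose that every labeling has a code of type $\nu$ whose columns are pinned, with total price at most $D$. If $m\ge d$ and $m\ge2a\ln(am)$, then $\mathcal R_\nu(k,D,m)\ge d/(8m)$.

**Proof.** Only finitely many labelings and columns are involved. Scale up the free points until their positive margins exceed 1. Then scale up all points until every $\alpha_u<C$.

Give each free point mass $1/(2m)$, and divide the remaining mass equally among the anchors. Multiply each drawn point by an independent factor uniform on $[1,1+\tau]$. A sample of size at least $m$ misses some anchor with probability at most $ae^{-m/(2a)}\le1/m$.

Suppose that no anchor is missed. For a pinned column, take the innermost sampled copy of each $u\in U$. Let $w'\in\operatorname{span}U$ have margin 1 on these copies. For small $\tau$, continuity shows that its coefficients lie in $(0,C)$ and that copies of active points outside $U$ have margin above 1. Almost surely, the other copies of points in $U$ also have margin above 1. By (2), $w'$ is the machine, and it has exactly $|U|$ support vectors. Every labeling therefore gives an admissible distribution.

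We finish with the standard argument on unseen points [14]. Choose the labeling uniformly. Each free point is unseen with probability $(1-1/(2m))^m\ge1/2$, and then any rule errs on it with probability at least $1/2$. Summing over the free points gives $d/(8m)$. ∎

The next lemma reduces the construction to a combinatorial task. Take an abstract set of free points whose candidates lie in a set of *payload classes*. Give each point a *position* in $[b]\times[t]$. A *template* is a map $\theta$ from the free points to $\{-1,0,1\}$.

Under a labeling, a column $c$ *fits* $\theta$ if there is a *pattern* $\sigma\in\{-1,1\}^{b\times t}$ such that every free point $x$ with active label $y$ satisfies

$$c(y)=\operatorname{sign}\bigl(2\theta(x)+\sigma_{\operatorname{pos}(x)}\bigr). \tag{6}$$

**Lemma 3.** Let $b,t,q$ be positive integers with $b2^t\le q$. Suppose that there are at most $k-2q-1$ payload classes and $r\le\binom q2$ templates. Suppose also that every labeling has a code of type $\nu$ on the payload classes, with at most $l$ columns, each fitting a template. Then the free points can be placed in a configuration with $2q+r+1$ anchors, in which every labeling has a pinned code of type $\nu$ on all $k$ classes, of total price at most

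$$l(b+4)+4q+2\log_2k+4. \tag{7}$$

**Proof.** Take disjoint sets $Q,Q'$ of size $q$. Choose $b$ disjoint blocks in $Q$, and identify each with $\{-1,1\}^t$. Index the templates by distinct two-element sets $s\subseteq Q'$. Let $e_0$, $e_j$ $(j\in Q\cup Q')$ and $g_s$ be orthonormal vectors.

We introduce auxiliary classes $0$ and $j\in Q\cup Q'$. Class $j$ has the anchor $u_j$, and class 0 has the anchors $e_0$ and $v_s$, where

$$u_j=e_j+2e_0,\qquad v_s=g_s+\sum_{j\in s}e_j+5e_0 .$$

These anchors are linearly independent. For a free point $x$ with position $(\beta,i)$, let $\xi_j(x)$ be the $i$-th sign of $j$ if $j$ lies in block $\beta$, and 0 otherwise. Place $x$ at

$$\tfrac13\sum_j\xi_j(x)e_j-2e_0+\sum_s\bigl(1-\theta_s(x)\bigr)g_s ,$$

and add a private orthogonal coordinate so that all rays are distinct.

For each $j$, take the column that is $+1$ on class $j$ and on all payload classes, and $-1$ on the other auxiliary classes. It is pinned at price 2 by

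$$w_j=3u_j-7e_0=3e_j-e_0 .$$

Indeed, the values of $w_j$ are $1$ at $u_j$, $-1$ at $e_0$, at most $-2$ at the other anchors, and $2+\xi_j(x)>0$ at a free point. These $2q$ columns separate the auxiliary classes from one another and from the payload classes.

Now let a payload column fit $\theta_s$ with pattern $\sigma$. Let $J$ contain, from each block $\beta$, the element equal to row $\beta$ of $\sigma$. Extend the column by $+1$ on $J\cup s$ and by $-1$ on the other auxiliary classes. Put

$$w=3\sum_{j\in J}u_j+5\sum_{j\in s}u_j-2v_s-(6b+11)e_0=3\sum_{j\in J\cup s}e_j-e_0-2g_s .$$

Its values are $1$ at $u_j$ for $j\in J\cup s$, $-1$ at $e_0$ and $v_s$, and at most $-2$ at the other anchors. At a free point its value is $2\theta_s(x)+\sigma_{\operatorname{pos}(x)}$. By (6), the column is pinned at price $b+4$.

Any remaining classes have no points. Append $\lceil\log_2k\rceil+1$ copies of the column of one $w_j$, and give these classes distinct nonconstant sign words on the copies. Give them arbitrary signs in all other columns. This yields (7). ∎

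**Theorem 2.** There are absolute constants $A,k_0$ such that the following holds for $k\ge k_0$, $D\ge A\ln k$ and $m\ge A\Phi_\nu(D)$.

(a) $\mathcal R_2(k,D,m)\gtrsim\Phi_2(D)/m$.

(b) If $D\le k$ or $D\ge k^2$, then $\mathcal R_3(k,D,m)\gtrsim\Phi_3(D)/m$.

(c) If $k\le D\le k^2$, then
$$\mathcal R_3(k,D,m)\gtrsim\frac{k^2+\lambda\operatorname{rs}(k,\sqrt{kD})}m .$$

**Proof.** Fix a small absolute constant $\gamma>0$, and then take $A$ and $k_0$ large. We give four constructions. Wherever one is used, both $d$ and $a\ln(ea)$ are $O(\Phi_\nu(D))$, so the conditions on $m$ in Lemma 2 hold.

*Construction 1: tournaments.* Let $g=\lfloor\gamma\min(D,k)\rfloor$. Take $\lfloor k/(2g)\rfloor$ groups of $g$ payload classes, with one free point for each pair of classes in the same group. Say that its label *beats* its other candidate.

The groups are separated by $\lceil\log_2k\rceil$ binary columns encoding the group number, each with the corresponding template. For $i\in[g]$, add a template that is $+1$ when the $i$-th class of the point's group is a candidate, and $-1$ otherwise. In every group, let column $i$ be $+1$ on the $i$-th class, $0$ on the classes that beat it, and $-1$ on the rest. This column fits its template, and each pair within a group is separated by its winner's column.

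Apply Lemma 3 with $b=t=1$ and $q=r+1$. The price and the number of anchors are $O(g+\ln k)$, so the price is at most $D$. This gives ternary codes with $d\asymp k\min(D,k)$.

For binary codes, take $g=2$. Replace the tournament columns by one column that is $+1$ on winners and $-1$ on losers. It fits the constant template $+1$. This gives $d\asymp k$, which proves (a) for $D\le\sqrt k$.

*Construction 2: disjoint pairs.* For $\sqrt k\le D\le k^2$, set

$$q=\lfloor\gamma\min(D,k)\rfloor,\qquad b=\lceil qD/(4k^2)\rceil,\qquad t=\lfloor\log_2(q/b)\rfloor .$$

Note that $q/b\ge\min(q,2k^2/D)\ge2$. Take $q$ disjoint pairs of payload classes, and give each pair one free point at every position.

Each pair gets two binary columns, both $-1$ outside the pair. The first is $+1$ on both classes, and the second separates them. Their templates are respectively $+1$ and $0$ on the pair's points, and $-1$ elsewhere. The pattern of the second column records the labels.

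Thus $r=l=2q$ and $a=O(q)$. The price is at most $q^2D/(2k^2)+14q+O(\ln k)\le D$. Also $d=qbt\asymp\Phi_2(D)-k$. Together with Construction 1, this proves (a) for $D\le k^2$.

*Construction 3: induced matchings.* Let $G$ be a graph on $p$ payload classes that is a union of $r_0$ induced matchings. We may take the matchings to be edge-disjoint. Give each edge one free point at every position, with its endpoints as candidates. Then $d=|E(G)|bt$.

For each vertex $y$, take the column that is $+1$ on $y$, $0$ on its neighbors, and $-1$ elsewhere. It fits the template that is $+1$ when $y$ is a candidate and $-1$ otherwise. These columns separate all nonadjacent pairs.

For each matching, assign signs $\varepsilon(y)$ to its vertices, opposite at the two ends of each edge. Its template is 0 on the points of its own edges. Any other edge has at most one endpoint $y$ in the matching, because the matching is induced. On the points of that edge, let the template be $\varepsilon(y)$, or $+1$ if there is no such endpoint.

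A labeling gives each edge of the matching a pattern, namely the signs $\varepsilon$ of the labels of its points. For every pattern that occurs, take the column equal to $\varepsilon$ on the endpoints of the edges with that pattern, and 0 elsewhere. It fits the template and separates those edges. Hence

$$r=p+r_0,\qquad l\le p+\min\bigl(|E(G)|,\,r_02^{bt}\bigr).$$

Suppose first that $400k\le D\le k^2$. A random induced subgraph of an extremal graph provides $G$ with $p=\lfloor k/2\rfloor$, $r_0\le\sqrt{kD}$ and $|E(G)|\ge\operatorname{rs}(k,\sqrt{kD})/5$. Take

$$q=\lfloor k/5\rfloor,\qquad b=1,\qquad t=\bigl\lfloor\log_2\bigl(\sqrt{D/k}/10\bigr)\bigr\rfloor\asymp\lambda .$$

Then $r$ and $a$ are $O(k^{3/2})$, and the price is at most $5(k/2+D/10)+k\le D$. With Construction 1, this proves (c). For $D<400k$, Construction 1 alone suffices.

Suppose next that $k^2\le D\le k^3$. Take

$$q=\lfloor\gamma k\rfloor,\qquad b=\lceil qD/(4k^3)\rceil,\qquad t=\lfloor\log_2(q/b)\rfloor .$$

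Let $G$ be the complete graph on $q-1$ vertices, with single edges as matchings. Then $l\le r=\binom q2$, and the price is $O(\gamma^2D+k)\le D$. Since $q^2b\asymp D$ and $\min(q,2k^3/D)\le q/b\le4k^3/D$, we get $d\asymp D\ln(ek^3/D)$.

*Construction 4: independent points.* Let $D\ge k^2$ and $d=\lfloor D/2\rfloor$. Take anchors $e_y$ with label $y$ for all $y\ne2$. Take free points $2e_1+g_i$, $i\le d$, with candidates 1 and 2, where all $e_y,g_i$ are orthonormal.

Every binary column with $c(1)=c(2)$ is pinned by the $k-1$ anchors. We use $\lceil\log_2k\rceil$ such columns to separate all pairs except $\{1,2\}$, and one more binary column for that pair.

The configuration is linearly independent, so the last column is always separable. Its hard-margin multipliers sum to $\|w\|^2$, which is below $C$ after a large common scaling. Its machine is then the hard-margin one, and only the innermost copy of each point can be a support vector. The proof of Lemma 2 therefore applies, with $N\le k\lceil\log_2k\rceil+k+d\le D$.

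This proves (a) for $D\ge k^2$ and (b) for $D\ge k^3$. Constructions 1 and 3 cover the other cases of (b). ∎

**Remark.** These codes satisfy $N\le D$, so the lower bounds also apply to the undivided count in (1). Repeating all columns makes the distance arbitrarily large at the same cost.

### 3.4 The Intermediate Range

We now show that induced matchings must appear in Theorem 2(c). Fix $n=m+1$ points $x_1,\dots,x_n$. Let $\mathcal H\subseteq[k]^n$ be the set of their labelings that have a ternary code of cost at most $D$.

For $h\in\mathcal F\subseteq\mathcal H$, the *line* $\ell_i(h)$ consists of the members of $\mathcal F$ that agree with $h$ outside coordinate $i$. Lines in different directions are counted as different. The *density* of a nonempty $\mathcal F$ is

$$d(\mathcal F)=\frac1{|\mathcal F|}\sum_{h\in\mathcal F}\sum_{i=1}^n\Bigl(1-\frac1{|\ell_i(h)|}\Bigr).$$

We need the one-inclusion bound [14, 15], in the form given by Hall's theorem [16].

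**Lemma 4.** If an integer $d$ bounds $d(\mathcal F)$ for all choices of the points and of $\mathcal F$, then $\mathcal R_3(k,D,m)\le(d+1)/m$.

**Proof.** We may assume $d<n$. Each $\mathcal F$ meets $(n-d(\mathcal F))|\mathcal F|$ lines of $\mathcal H$. By Hall's theorem, every $h\in\mathcal H$ can be made the sole owner of $n-d$ of its lines.

Order the training points and the test point at random. The training labels specify at most one line, and we predict according to its owner, if it has one. If the full labeling lies in $\mathcal H$, at most $d$ of the $n$ test positions lead to an error. Exchangeability and admissibility give the claim. ∎

**Theorem 3.** Let $k$ be sufficiently large, $k\le D\le k^{3/2}$ and $m\le\exp(k^{1/3})$. With $L=\lceil16\lambda\rceil$,

$$\mathcal R_3(k,D,m)\lesssim\frac{k^2+\lambda\operatorname{rs}(k,16DL^2)}m .$$

**Proof.** By Lemma 4, it suffices to bound $d=d(\mathcal F)$. We run a random walk on $\mathcal F$ and extract induced matchings from its moves.

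Start at a uniform $h_0\in\mathcal F$. Give each coordinate an independent Poisson clock of rate 1. When clock $i$ rings, resample the state uniformly from its line in direction $i$. Stop at time $1/16$, in state $h'$.

A *move* is a ring that changes a label. The uniform law is stationary even when we condition on the clocks. Hence the expected number of moves is $d/16$. Let $B$ count the moves at coordinates that ring more than once. For the same reason,

$$\mathbb EB=\frac d{16}\bigl(1-e^{-1/16}\bigr)\le\frac d{256}. \tag{8}$$

*Step 1: many moves reverse direction.* For a pair $\{y,y'\}$, list in time order all moves between these two labels. Two consecutive entries form a *reversal* if their directions differ, and a *repetition* otherwise.

The generator $\Lambda$ of the walk is symmetric. Let $\Lambda_+$ hold its rates for moves from $y$ to $y'$. Put $\Lambda_0=\Lambda-\Lambda_+-\Lambda_+^{\mathsf T}$ and $v=(\Lambda_+-\Lambda_+^{\mathsf T})\mathbf 1$. The matrix $e^{u\Lambda_0}$ gives the probabilities of transitions in time $u$ with no move between $y$ and $y'$. It is positive definite, since $\Lambda_0$ is symmetric.

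The expected number of repetitions minus reversals is the integral, over $0<u<u'<1/16$, of

$$\frac1{|\mathcal F|}\mathbf 1^{\mathsf T}(\Lambda_+-\Lambda_+^{\mathsf T})e^{(u'-u)\Lambda_0}(\Lambda_+-\Lambda_+^{\mathsf T})\mathbf 1=-\frac{v^{\mathsf T}e^{(u'-u)\Lambda_0}v}{|\mathcal F|}\le0 .$$

All but at most $\binom k2$ moves have a predecessor in their list. The total number $Y$ of reversals therefore satisfies

$$\mathbb EY\ge\tfrac12\bigl(d/16-k^2/2\bigr). \tag{9}$$

*Step 2: a short subcode.* Take a code of cost at most $D$ for $h'$, and keep each column with probability $1/\rho$. By Markov's inequality, the kept columns have $N>4D$ with probability at most $1/4$. The pairs left unseparated carry more than $Y/2$ reversals with probability at most $2/e$. Since $1/4+2/e<1$, some subcode has $N\le4D$ and separates pairs carrying at least $Y/2$ reversals.

*Step 3: an exceptional set.* A *system* is a list of subsets $T_s\subseteq[n]$, with a sign on each element, such that $\sum_s\max(1,|T_s|)\le4D$. It determines machines $f_s$, trained on these signed sets, and $T=\bigcup_sT_s$. By (P2), the machines of the subcode arise from a system. By our assumptions on $D$ and $m$, there are at most $(2n+2)^{8D}\le e^{k^2/4}$ systems.

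Given $h_0$, each system defines at most $8kD$ sets

$$V(s,y,\sigma)=\{i\notin T:\ h_0(i)=y,\ \sigma f_s(x_i)\le0\},\qquad\sigma=\pm1 .$$

Put $j=\lceil k^2/L\rceil$. The number of unions of at most $j$ of these sets is at most $(8eDL/k)^{2k^2/L}\le e^{k^2}$.

Let $\Gamma$ be the set of coordinates that ring. It is independent of $h_0$, and contains each coordinate independently with probability at most $1/16$. Hence, except with probability $e^{k^2/4}e^{k^2}16^{-k^2}\le e^{-k^2}$, every such union contained in $\Gamma$, for every system, has fewer than $k^2$ elements. Call this the *good event*.

On the good event, use the system of the subcode and start with $Z=\emptyset$. As long as some $V(s,y,\sigma)\subseteq\Gamma$ has at least $L$ elements outside $Z$, add it to $Z$. This process cannot take $j$ steps, since $jL\ge k^2$. It ends with $|Z|<k^2$, and with $|V\setminus Z|<L$ for each of the sets $V$ contained in $\Gamma$.

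*Step 4: the graph.* Delete the moves at coordinates that lie in $Z\cup T$ or ring more than once. Each deletion removes at most two reversals.

Let $y$ be active in column $s$ of the subcode. By (P1), any $i\notin T$ with $h'(i)=y$ has positive margin. Hence $V(s,y,c_s(y))\subseteq\Gamma$.

Consider a surviving move at coordinate $i$, from $y$ to a class $y'$ with $c_s(y')=-c_s(y)$. Then $h_0(i)=y$ and $h'(i)=y'$, so (P1) gives $i\in V(s,y,c_s(y))\setminus Z$. Consequently,

$$\text{fewer than }L\text{ surviving moves go from }y\text{ to the opposite side of column }s. \tag{10}$$

Let $G$ consist of the pairs that are separated by the subcode and have surviving moves in both directions. By (10), each edge carries fewer than $2L$ surviving moves. On the good event, therefore,

$$Y/2\le2(B+k^2+4D)+2L|E(G)|. \tag{11}$$

Choose a bipartite subgraph $G'$, with parts $U$ and $U'$, containing at least half of the edges of $G$. For each $s$ and $\sigma$, consider the subgraph of $G'$ induced by

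$$\{y\in U:c_s(y)=\sigma\}\cup\{y\in U':c_s(y)=-\sigma\}.$$

There are at most $8D$ such subgraphs, and they cover $G'$. Since every edge has moves in both directions, (10) shows that their degrees are less than $L$.

In such a subgraph, an edge meets or is joined to fewer than $2L^2$ other edges. Greedy coloring thus splits it into at most $2L^2$ induced matchings, as in [12, Lemma 2.5]. These are also induced in $G'$, so $|E(G)|\le2\operatorname{rs}(k,16DL^2)$.

Outside the good event we still have $Y\le2B+n$, because at most $n$ moves occur at coordinates that ring once. Combining (8), (9) and (11),

$$\frac d{128}-\frac{k^2}8\le\mathbb E\Bigl[\frac Y2-2B\Bigr]\le2k^2+8D+4L\operatorname{rs}(k,16DL^2)+ne^{-k^2}.$$

This is the required bound on $d$. ∎

## 4 Application to Coding Matrix Design

### 4.1 The Price of Designing the Matrix

We use two known facts. Ruzsa and Szemerédi [11] proved that $\operatorname{rs}(k,\beta k)=o(k^2)$ for every fixed $\beta$. By the construction of Alon, Moitra and Sudakov, $\operatorname{rs}(k,k^{1+\epsilon})\ge k^2/4$ for every $\epsilon>0$ and all large $k$. The latter follows from [12, Theorem 2.6] by passing to a random induced subgraph on $k$ vertices. Inserting these facts into Theorems 1–3 gives the following result.

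**Corollary 1.** Under the assumptions of Theorem 2:

(a) $\mathcal R_2\asymp\Phi_2(D)/m$.

(b) $\mathcal R_3\asymp\Phi_3(D)/m$ if $D\le k$. For any $\epsilon>0$, the same holds if $D\ge k^{1+\epsilon}$ and $k\ge k_0(\epsilon)$.

(c) For any fixed $\beta\ge1$, $\mathcal R_3\asymp k^2/m$ if $D=\beta k$, $k\ge k_0(\beta)$ and $m\le\exp(k^{1/3})$.

The implied constants do not depend on $\epsilon$ or $\beta$.

In part (c) we have $\Phi_3=k^2\ln(e\beta)$, so the formula of part (b) is false as a uniform statement over all $D$. The quantity $m\mathcal R_3$ grows like $kD$ up to $D=k$. It then stays at order $k^2$ while $D/k$ is bounded, and reaches order $k^2\ln k$ by $D=k^{1+\epsilon}$.

### 4.2 Minimizing the Stability Bound Can Overfit

In Theorem 2 the norms of the points may grow with $k$. The next example has bounded norms and nonempty classes. It uses the linear decoding and the value $C=10$ of [6].

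**Theorem 4.** Let $k=3r+1\to\infty$, with $m/(k\ln k)\to\infty$ and $m/k^2\to0$. There is a finite family of noiseless distributions on $\{x\in\mathbb R^k:\|x\|^2\le13\}$ with the following properties, for the linear kernel and $C=10$.

(a) Under each distribution, with probability $1-o(1)$, some ternary code has $N=2(k-1)$ and zero training error under linear decoding.

(b) Every learning rule has expected error at least $1/2-o(1)$ on one of the distributions.

**Proof.** The classes are $0$ and the elements of $\mathbb Z_3\times\mathbb Z_r$. The $r^2$ triangles $\{(0,i),(1,j),(2,i+j)\}$ are edge-disjoint. Orient each of them cyclically in one of the two ways, and say that the tail of an arc *beats* its head. Every nonzero class beats exactly $r$ classes.

The anchors are $-e_0$, with label 0, and $u_y=e_y+2e_0$, with label $y\ne0$. For $y=(0,i)$ and $y'=(1,j)$, add the free point $2(e_y+e_{y'}+e_0)$, labeled by the winner. Spread mass $\mu=\sqrt{k\ln k/m}$ equally over the anchors, and the rest equally over the free points. Multiply each draw by a factor uniform on $[1,1+\tau]$, as in Lemma 2. All anchors are seen with probability at least $1-ke^{-\mu m/k}=1-o(1)$.

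For each class $s\ne0$, let column $s$ be $+1$ on classes $0$ and $s$, zero on the classes that beat $s$, and $-1$ elsewhere. The vector

$$w_s=3u_s+7(-e_0)=3e_s-e_0$$

has margin 1 at $u_s$ and $-e_0$, and margin at least 2 at every other active point. Its coefficients are below 10. As in Lemma 2, for small $\tau$ the machine is arbitrarily close to $w_s$ and has exactly two support vectors.

It remains to check linear decoding. Each row $y\ne0$ has one entry $+1$ and $2r-1$ entries $-1$. Put $\zeta=3$ at an anchor $u_y$, and $\zeta=6$ at a free point. With the vectors $w_s$, the true class scores $4r-4+\zeta$. The other nonzero classes score at most $4r-4$, and class 0 scores at most $12-6r$. At $-e_0$, class 0 scores $3r$ and all others score $2-2r$. The true class wins strictly, and it still wins for small $\tau$. This proves (a).

For (b), orient the triangles independently at random. The labels of the free points are then independent fair choices. A given free point is unseen with probability at least $1-m/r^2$. The average error is therefore at least $(1-\mu)(1-m/r^2)/2=1/2-o(1)$. ∎

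Now consider any rule that minimizes (1) among ternary codes with zero training error. With probability $1-o(1)$ it obtains $\delta\le520k/m\to0$. Yet on one of these distributions, its expected test error is at least $1/2-o(1)$. By Theorem 1, the same count $N$ would force the error under majority decoding to zero, both for a fixed code and for a designed binary code.

**Remark.** The quantity (1) measures retraining with the matrix held fixed. In the example, deleting a free point changes none of the machines. The labels of these points are recorded in the positions of the zeros, which (1) does not count.

## 5 Conclusion

We have shown how much the support vector count of an ECOC kernel machine can guarantee after the matrix has been designed from the data. For costs between a constant multiple of $\ln k$ and $k$, binary design raises $D$ to $k+D\ln k$, and ternary design raises it to $kD$. Over the worst kernel, no learning rule does better. Ignored samples may thus be left out of the count for a fixed ternary code, but a designed code needs a further penalty.

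We have not found a closed formula for ternary codes with $k<D<k^{1+o(1)}$. For the sample sizes they cover, Theorems 2 and 3 tie this case to the Ruzsa–Szemerédi problem. Our lower bounds use linear kernels, and the corresponding rates for a prescribed Gaussian kernel remain open.
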